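# Zero-Inflated Forests Generically Attain the Best Limiting Risk of Any Greedy Rule in Sparse Analytic Count Regression with Independent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random Forests for count responses usually split on a Poisson or fixed-dispersion Negative Binomial deviance, which compares node means only. This study determines what is gained by also fitting the probability of a zero in every node. The $p$ predictors are independent and uniform, the response is mixed Poisson and depends analytically on a fixed number of them, and $p$ may be nearly exponential in the sample size $n$. Trees examine all predictors and stop when the gain falls below a threshold. We prove that each forest converges to the regression of the response on an explicit set of $r$ variables. At almost every point, the mean squared distance from this limit is at most of order $(\log(np)/n)^{2/(2+r)}$, up to powers of $\log n$. When $p\gg n\log^2 n$ and the exposure lies outside a locally finite set, no forest that scores one variable at a time has a smaller limiting risk than the zero-inflated forest, whatever its criterion or tuning. This holds even when the data contain no structural zeros. Fixed-dispersion splitting lacks the property: under the same stopping rule, suitable main effects hide any analytic interaction from it.

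**Keywords:** high-dimensional analysis; count regression; Random Forest; zero-inflation; interactions; staircase property

**MSC:** 62G08; 62G20; 68Q32

## 1. Introduction

Counts with many candidate predictors arise in genomics, insurance and ecology, and their means often involve interactions that are unknown in advance. Random Forests [1] suit such data because they need no model formula. Olaniran et al. [2] adapt them to counts by splitting on the Poisson deviance, or on the Negative Binomial (NB) deviance with one global dispersion. They argue that such forests find the $s$ active variables and attain the oracle rate $n^{-2/(2+s)}$. They also ask whether fitting a second parameter in each node would sharpen the splits, and they propose a zero-inflated forest as future work.

Their argument assumes balanced splits and takes every active variable to have a positive population gain. The second premise fails for pure interactions. This leaves two questions: which count models can a greedy forest learn when $p\gg n$, and is there a splitting criterion that learns all of them?

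For continuous predictors, existing theory gives sufficient conditions. Consistency is known for additive models [3,4], and polynomial rates are known under the sufficient impurity decrease (SID) condition, which requires a good split in every box [5,6]. Stopping rules and spatial adaptation are studied in [7]. The closest work is that of Tan, Klusowski and Balasubramanian [8]. For uniform binary predictors, they show that the merged-staircase property of [9] essentially decides whether greedy trees succeed. Our lower bound adapts their symmetry argument. Continuous predictors add a difficulty: the tree chooses its own thresholds, and its cells might approach a box in which all gains vanish.

It is also known that a distribution can reveal what a mean conceals. Variance heterogeneity is used to screen for genetic interactions [10], and squared responses are used to learn sparse polynomials [11]. Forward selection [12] and forests [13] have been built on general measures of dependence. Joshi, Misiakiewicz and Srebro [14] distinguish the staircase condition for the mean from the one for the whole law, and show that the loss decides which of them governs gradient queries. Trees and forests based on the zero-inflated Poisson (ZIP) model [15] and related models appear in [16,17], where the purpose is to accommodate excess zeros.

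The objective of this study is to answer both questions for independent uniform predictors and sparse analytic mixed Poisson models. Theorem 1 gives the exact limit and a pointwise oracle rate for forests that examine all predictors and stop at a gain threshold. It assumes neither additivity, nor SID, nor balance. Theorems 2 and 3 show that, for $p\gg n\log^2n$ and all but isolated exposures, the zero-inflated forest has the best limiting risk of any greedy forest. Proposition 1 and Theorem 4 give models that it learns and on which fixed-dispersion forests, with early stopping or with balanced splits, learn nothing.

## 2. Mathematical Foundation

### 2.1. Model Specification and Splitting Criteria

The data are $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$. The active set is $\mathcal S=\{1,\dots,s\}$, and the other predictors are *noise variables*. Given $\mathbf X=\mathbf x$, a latent intensity $\Lambda\ge0$ has a law that depends only on $\mathbf x_{\mathcal S}$, and

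$$Y\mid \mathbf X,\Lambda\sim\operatorname{Poisson}(t\Lambda).$$

The constant $t>0$ is the *exposure*, or equivalently the exponential of the intercept. Put

$$\mu(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x],\qquad q(\mathbf x)=\mathbb P(Y>0\mid\mathbf X=\mathbf x)=1-\mathbb E[e^{-t\Lambda}\mid\mathbf X=\mathbf x].$$

The Poisson, NB, ZIP and zero-inflated NB models correspond to

$$\Lambda=I\,\Gamma\,e^{f(\mathbf x_{\mathcal S})}.\tag{1}$$

Here $I$ is Bernoulli with mean $1-\pi>0$, and $\Gamma$ is an independent Gamma variable with mean one and shape $\theta\in(0,\infty]$.

#### 2.1.1. Mean Criteria and Zero Criteria

Consider the working model $p_\eta(y)=w(y)\exp\{\eta\cdot T(y)-b(\eta)\}$, where $w(y)=1/y!$, or $w(y)=\Gamma(y+\vartheta)/y!$ for a fixed $\vartheta>0$. It need not contain the true law. Let $H(u)=\sup_\eta\{\eta\cdot u-b(\eta)\}$. A cut $x_j\le v$ divides a node $A$ into $A^-$ and $A^+$. Its gain is

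$$\hat G=\frac1n\Big\{N_{A^-}H(\bar T_{A^-})+N_{A^+}H(\bar T_{A^+})-N_AH(\bar T_A)\Big\},$$

where $N_A$ is the number of training points in $A$ and $\bar T_A$ is their average of $T(Y_i)$. Empty boxes contribute zero. The decrease in deviance is $2n\hat G$.

- **Mean criteria** use $T(y)=y$. These are the Poisson and fixed-dispersion NB deviances of [2]. We also include squared error, $H(u)=u^2$.
- **Zero criteria** use $T(y)=(y,\mathbf 1\{y>0\})$. These are the hurdle Poisson and hurdle NB deviances. We also include the ZIP deviance, for which $w(y)=1/y!$ and the likelihood is maximized subject to $\eta_2\le0$.

For the ZIP criterion, $H$ will still denote the unconstrained function. Let $\Omega=(0,\infty)$ for mean criteria, and $\Omega=\{(m,q):0<q<1,\ m>q\}$ for zero criteria. The working families are regular exponential families, so $H$ is analytic on $\Omega$ with a positive definite Hessian. Define

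$$D(u,u')=H(u)-H(u')-\nabla H(u')\cdot(u-u').$$

On every compact convex subset of $\Omega$,

$$D(u,u')\asymp|u-u'|^2,\qquad|\nabla D(u,u')|\le C|u-u'|.\tag{2}$$

Write $|A|$ for volume and $\tau_A=\mathbb E[T(Y)\mid\mathbf X\in A]$. The population gain is

$$G=|A^-|\,D(\tau_{A^-},\tau_A)+|A^+|\,D(\tau_{A^+},\tau_A).$$

#### 2.1.2. Forest Construction

Each tree is grown on the data or on a bootstrap resample of size $n$. At a node, it maximizes $\hat G$ over all $p$ variables and all thresholds, with ties broken arbitrarily. The node is split if the maximum exceeds a threshold $\lambda_n$. Otherwise it is a leaf and predicts its mean response. The forest $\hat\mu_n$ averages any number $B\ge1$ of such trees.

### 2.2. Theoretical Properties

#### 2.2.1. Assumptions

The number $s$, the exposure $t$ and the conditional law of $\Lambda$ are fixed, while $p$ may depend on $n$. A function is *analytic* on a cube if it is real-analytic on a neighborhood of the cube.

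- (A1) **Design:** $\mathbf X$ is uniform on $[0,1]^p$.
- (A2) **Tails:** $\sup_{\mathbf x}\mathbb E[e^{\kappa\Lambda}\mid\mathbf X=\mathbf x]<\infty$ for some $\kappa>0$.
- (A3) **Smoothness:** $\mu$ and $q$ are analytic on $[0,1]^s$, and $\mu>0$.
- (A4) **Stopping:** $\lambda_n\to0$ and $\lambda_n/\varepsilon_n\to\infty$, where $\varepsilon_n=\log(np)(\log n)^4/n$.

Model (1) satisfies (A2) and (A3) for every analytic $f$, also when $\pi$ and a finite $\theta$ vary analytically with $\mathbf x_{\mathcal S}$. Under (A3), all $\tau_A$ lie in a fixed compact convex subset of $\Omega$. Unless stated otherwise, positive constants $c,C$ depend only on the model and the criterion.

#### 2.2.2. Reachable Variables

**Definition 1** (Closed sets). *A set $U\subset\mathcal S$ is $T$-closed if*

$$\mathbb E[T(Y)\mid\mathbf X_U,X_j]=\mathbb E[T(Y)\mid\mathbf X_U]\tag{3}$$

*for every $j\notin U$. It is closed in law if, for every $j\notin U$, the variable $X_j$ is independent of $(Y,\mathbf X_U)$.*

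If (3) holds for $(U,j)$, then it holds for $(U',j)$ whenever $U'\subset U$, by averaging over the independent coordinates in $U\setminus U'$. Intersections of $T$-closed sets are therefore $T$-closed, and the same is true of sets closed in law. Since $\mathcal S$ is closed in every sense, smallest closed sets exist.

Denote them by $R_{\mathrm M}$ for mean criteria, $R_{\mathrm Z}$ for zero criteria, and $R$ for closure in law. Then

$$R_{\mathrm M}\subset R_{\mathrm Z}\subset R\subset\mathcal S.$$

Each is obtained from the empty set by repeatedly adding one variable that is informative given those already added. These are the staircase constructions of [9,14]. The error of the best predictor based on $\mathbf X_U$ is

$$V(U)=\mathbb E\operatorname{Var}\{\mu(\mathbf X)\mid\mathbf X_U\}.$$

#### 2.2.3. Population Splits

Assume (A1) and (A3). Let $R_*$ be $R_{\mathrm M}$ or $R_{\mathrm Z}$, according to the criterion, and suppose in this subsection that $r=|R_*|\ge1$. The function $g(\mathbf x)=\mathbb E[T(Y)\mid\mathbf X_{R_*}=\mathbf x]$ is analytic on $[0,1]^r$.

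If a box restricts only coordinates in $R_*$, every cut outside $R_*$ has $G=0$. We identify such a box with $A=\prod_j[a_j,b_j]\subset[0,1]^r$, and allow sides to be single points. For $z\in[0,1]$, define the *profile*

$$F_{A,j}(z)=\big(\text{average of }g\text{ over the slice }x_j=a_j+z(b_j-a_j)\text{ of }A\big)-\big(\text{average of }g\text{ over }A\big).$$

Its size is $\omega_j(A)=\|F_{A,j}\|_\infty$, which is continuous in $A$ and at most $C(b_j-a_j)$.

**Lemma 1** (Uniform regularity of profiles). *There is $C_0\ge1$ such that $\|F_{A,j}'\|_\infty\le C_0\,\omega_j(A)$ for all $A$ and $j$.*

This is a Bernstein inequality for an analytic family, of a known type [18]. It plays the role of the reverse Poincaré condition in [6]. We derive it from two standard facts [19,20]:

- Bounded sets defined by analytic inequalities and by quantifiers over compact intervals are subanalytic.
- (Curve selection.) If a point lies in the closure of a subanalytic set, some real-analytic curve passes through it at parameter $0$ and lies in the set for all small positive parameters.

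**Proof.** Fix $j$, and let $\mathbf e=(a_k,b_k)_k$ range over the compact polytope of endpoints. After each side is rescaled to $[0,1]$, the function $F(\mathbf e,z)=F_{A,j}(z)$ is an integral of an analytic function, so it is analytic in $(\mathbf e,z)$. The set

$$\big\{(\mathbf e,u):0<u\le1,\ \|F(\mathbf e,\cdot)\|_\infty^2<u\,\|\partial_zF(\mathbf e,\cdot)\|_\infty^2\big\}$$

is subanalytic. If the lemma fails, its closure contains a point with $u=0$. Let $(\mathbf e(\sigma),u(\sigma))$ be a curve through this point given by curve selection.

The analytic function $F(\mathbf e(\sigma),z)$ is not identically zero. Hence, for some integer $k\ge0$, the functions $\sigma^{-k}F(\mathbf e(\sigma),\cdot)$ converge in $C^1[0,1]$ to a nonzero function as $\sigma\downarrow0$. The ratio $\|F\|_\infty/\|\partial_zF\|_\infty$ therefore stays away from zero along the curve. This contradicts $u(\sigma)\to0$. $\square$

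Let $\Delta(A,j,z)=G/|A|$ for the cut of a nondegenerate box $A$ along $j$ at relative position $z$.

**Lemma 2** (Size, balance and persistence of gains).

1. *We have $\Delta(A,j,z)\le C\omega_j(A)^2\min(z,1-z)$ and $\max_z\Delta(A,j,z)\ge c\,\omega_j(A)^2$.*
2. *There is $\gamma_0>0$ such that $z\in[\gamma_0,1-\gamma_0]$ whenever $\Delta(A,j,z)\ge\frac12\max_{z'}\Delta(A,j,z')>0$.*
3. *If $\omega_j(A)>0$, then $\Delta(A,j,\cdot)$ has finitely many maximizers, and both children of every cut along $j$ have $\omega_j>0$.*

**Proof.** Write $\omega=\omega_j(A)$ and $\Phi(z)=\int_0^zF_{A,j}$, so that $\Phi(1)=0$. Then $\tau_{A^-}-\tau_A=\Phi(z)/z$ and $\tau_{A^+}-\tau_A=-\Phi(z)/(1-z)$. By (2),

$$\Delta(A,j,z)\asymp\frac{|\Phi(z)|^2}{z(1-z)}.$$

The upper bound follows from $|\Phi(z)|\le\omega\min(z,1-z)$. By Lemma 1, the profile stays within $\omega/2$ of a vector of norm $\omega$ on an interval of length $1/(2C_0)$. Thus $\max|\Phi|\ge\omega/(8C_0)$, which gives the lower bound. Part 2 follows from part 1.

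If $\omega>0$, then $\Delta(A,j,\cdot)$ is analytic and nonconstant on $(0,1)$. Its maximizers lie in $[\gamma_0,1-\gamma_0]$, so there are finitely many. The profile is also analytic and nonconstant, so it is nonconstant on every subinterval. $\square$

A *population path* to $\mathbf x$ is a sequence of closed boxes $A_0=[0,1]^r,A_1,\dots$, where $A_{k+1}$ is a child containing $\mathbf x$ of a cut that maximizes the gain in $A_k$. The root has a positive gain because the empty set is not $T$-closed. By Lemma 2, so does every later box. Paths are thus infinite, and the family $\mathcal C$ of boxes that occur on them is countable.

**Lemma 3** (Shrinking cells). *For almost every $\mathbf x\in[0,1]^r$, every population path to $\mathbf x$ satisfies $\operatorname{diam}(A_k)\to0$.*

**Proof.** Take $A\in\mathcal C$, a partition $R_*=U\cup J$, and $j\in J$. Let $A_J$ be the product of the sides of $A$ in $J$. The function

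$$\mathbf y\mapsto\int_0^1|F_{\{\mathbf y\}\times A_J,\,j}(z)|^2\,dz$$

is analytic on $[0,1]^U$. It either vanishes identically or vanishes only on a null set. Discard every $\mathbf x$ for which $\mathbf x_U$ lies in one of these countably many null sets.

Consider a path to a remaining point. Let $U$ be the set of coordinates cut infinitely often. Their sides shrink to $\mathbf x_U$ by Lemma 2(2). Suppose that $J=R_*\setminus U$ is nonempty. The sides in $J$ eventually form a fixed box $A_J$.

From then on, the best cut lies in $U$, where $\omega_j\to0$. Lemma 2(1) shows that $\omega_j(A_k)\to0$ for every $j$. By continuity, $\omega_j(\{\mathbf x_U\}\times A_J)=0$ for $j\in J$. Since $\mathbf x$ was not discarded,

$$\omega_j(\{\mathbf y\}\times A_J)=0\qquad\text{for all }\mathbf y\in[0,1]^U\text{ and }j\in J.\tag{4}$$

If no coordinate of $J$ was ever cut, then $A_J=[0,1]^J$, and (4) gives (3) for every $j\in J$. Equation (3) also holds for $j\notin R_*$, by averaging. Then $U$ is $T$-closed, contrary to the minimality of $R_*$.

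Otherwise, let the last cut within $J$ be along $j$, and let $A_k$ be the child that it produces. The sides of $A_k$ in $J$ form $A_J$. Its profile along $j$ is an average of the profiles in (4), so $\omega_j(A_k)=0$. This contradicts Lemma 2(3). $\square$

#### 2.2.4. Sample Splits

Let $\mathcal A$ be the family of boxes that restrict only the coordinates in $\mathcal S$ and at most one other coordinate. Put $L=\log(np)(\log n)^2$.

**Lemma 4** (Uniform accuracy). *Assume (A1)–(A4). For each tree, there is an event $\mathcal E$ of probability $1-O(n^{-4})$ on which the following statements hold.*

1. *If $A\in\mathcal A$ and $n|A|\ge C_1L$, then $|\bar T_A-\tau_A|\le C\{L/(n|A|)\}^{1/2}$.*
2. *For every cut of every box that restricts only coordinates in $\mathcal S$, we have $|\hat G-G|\le C(\sqrt{G\varepsilon_n}+\varepsilon_n)$.*

**Proof.** By (A2), $Y$ has a uniformly bounded conditional exponential moment. Hence $\max_iY_i\le C\log n$ with the stated probability.

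At most $p(n+1)^{2s+2}$ boxes of $\mathcal A$ have all endpoints in $n^{-1}\mathbb Z$. Apply Bernstein's inequality to each. For a bootstrap sample, apply it again conditionally on the data, with summands bounded by $C\log n$. A union bound gives

$$\big|N_A-n|A|\big|+\big|N_A\bar T_A-n|A|\tau_A\big|\le C\big(\sqrt{n|A|L}+L\big).\tag{5}$$

Every box of $\mathcal A$ lies between two grid boxes whose volumes differ by $O(1/n)$. Since $T\ge0$, inequality (5) extends to all of $\mathcal A$.

Call $A$ *large* if $n|A|\ge C_1L$, and put $\delta_A=\{L/(n|A|)\}^{1/2}$. For a sufficiently large $C_1$, every large box satisfies

$$\Big|\frac{N_A}{n|A|}-1\Big|+|\bar T_A-\tau_A|\le C\delta_A.$$

Its average $\bar T_A$ then lies in a fixed compact convex set $K\subset\Omega$ that contains all population averages. This proves part 1.

For $u\in K$, the quantity $N_AD(\bar T_A,u)$ is the maximized log-likelihood minus the log-likelihood at mean parameter $u$. The first term is at most zero, and the second is at least $-CN_A\log^2n$. Thus $N_AD(\bar T_A,u)\le CN_A\log^2n$, which also holds for squared error. A small box has $N_A\le CL$, and therefore

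$$N_AD(\bar T_A,u)\le Cn\varepsilon_n.\tag{6}$$

We now prove part 2 for the unconstrained criteria. For any $u\in K$,

$$n\hat G=\sum_\pm N_{A^\pm}D(\bar T_{A^\pm},u)-N_AD(\bar T_A,u).$$

If $A$ is small, both gains are $O(\varepsilon_n)$ by (6). If $A$ is large, take $u=\bar T_A$ and compare the gains child by child. A small child contributes $O(\varepsilon_n)$ to each. For a large child $A'$, put $e=|\tau_{A'}-\tau_A|$. By (2), its two contributions differ by at most

$$C|A'|(e\delta_{A'}+\delta_{A'}^2)\le C(\sqrt{G\varepsilon_n}+\varepsilon_n),$$

because $|A'|e^2\le CG$ and $|A'|\delta_{A'}^2=L/n$.

It remains to treat the ZIP constraint. Write $\tau_A=(m,q)$. Jensen's inequality gives $q\le1-e^{-m}$. The hurdle Poisson law with these moments has a rate $\rho$ satisfying $\rho/(1-e^{-\rho})=m/q$. The left side increases with $\rho$, so $\rho\ge m$ and $q\le1-e^{-\rho}$. This law is therefore a ZIP law.

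The constraint consequently lowers the maximized log-likelihood of a box by at most $N_AD(\bar T_A,\tau_A)$. This is $O(n\varepsilon_n)$, by part 1 for large boxes and by (6) for small ones. $\square$

#### 2.2.5. Exact Limit, Rate and Variable Selection

**Theorem 1** (Exact limit and pointwise oracle rate). *Assume (A1)–(A4), and grow the forest of Section 2.1.2. Let $R_*=R_{\mathrm M}$ for a mean criterion and $R_*=R_{\mathrm Z}$ for a zero criterion. Put $r=|R_*|$ and $\mu_*(\mathbf x)=\mathbb E[Y\mid\mathbf X_{R_*}=\mathbf x_{R_*}]$.*

1. *With probability $1-O(n^{-4})$, a given tree splits on exactly the variables in $R_*$.*
2. *For almost every $\mathbf x_{\mathcal S}$, uniformly in the other coordinates of $\mathbf x$,*
$$\mathbb E\{\hat\mu_n(\mathbf x)-\mu_*(\mathbf x)\}^2=O\big(\lambda_n^{2/(2+r)}\big),$$
*with a constant that depends on $\mathbf x_{\mathcal S}$.*
3. *For an independent test point, $\mathbb E\{\hat\mu_n(\mathbf X)-\mu(\mathbf X)\}^2\to V(R_*)$.*

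**Proof.** Work first with one tree on the event $\mathcal E$. By Lemma 4 and (A4), $|\hat G-G|\le o(1)(G+\lambda_n)$ uniformly. Let $G^*(A)$ be the largest population gain in $A$. For large $n$, it follows that:

- (a) every cut made by the tree has $G\ge\lambda_n/2$ and $G\ge(1-o(1))G^*(A)$;
- (b) every leaf has $G^*(A)\le2\lambda_n$.

By (a) and induction from the root, only variables in $R_*$ are cut. If $r=0$, the root is a leaf and its error is $O(\sqrt{\varepsilon_n})$.

Suppose that $r\ge1$. The function $g$ depends on every $j\in R_*$, since otherwise $R_*\setminus\{j\}$ would be $T$-closed. By analyticity, almost every $\mathbf x$ satisfies $\partial_jg(\mathbf x)\ne0$ for all $j\in R_*$, as well as the conclusion of Lemma 3. Fix such a point. We claim that, uniformly on $\mathcal E$, all $r$ sides of its leaf are of exact order $\lambda_n^{1/(2+r)}$. It suffices to show that every sequence of outcomes in $\mathcal E$, with $n\to\infty$, has a subsequence along which this holds.

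*Localization.* As in [3], we compare sample and population paths. Let $A_k^n$ be the closure of the node of depth $k$ containing $\mathbf x$. Suppose that $A_k^n\to A_k\in\mathcal C$. Since $G^*(A_k)>0$, statement (b) shows that $A_k^n$ is split for large $n$. By (a) and continuity, every limit point of these cuts is optimal in $A_k$. A diagonal argument gives a subsequence along which $A_k^n\to A_k$ for every $k$, where $(A_k)$ is a population path to $\mathbf x$.

Choose a ball around $\mathbf x$ on which $|\partial_jg-\partial_jg(\mathbf x)|\le|\partial_jg(\mathbf x)|/2$ for all $j$. By Lemma 3, there is a fixed $k$ such that $A_k^n$ eventually lies in this ball, with side lengths bounded away from zero.

*Local growth.* Constants may now depend on $\mathbf x$ and on the subsequence. A box in the ball with side lengths $h_j$ has $\omega_j\asymp h_j$. By (a) and Lemma 2, each later cut is along a side with $h_j\ge c\max_ih_i$, and keeps at least a fraction $\gamma_0$ of that side. The ratio of the longest side to the shortest therefore stays bounded.

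A later node with longest side $h$ thus has $G^*\asymp h^{r+2}$. Applying (b) to the leaf and (a) to its parent gives $h\asymp\lambda_n^{1/(2+r)}$. This proves the claim and part 1.

The average of $\mu_*$ over the leaf differs from $\mu_*(\mathbf x)$ by $O(h)$. By Lemma 4(1), the sampling error is $O((\varepsilon_n/h^r)^{1/2})=O(h)$. Outside $\mathcal E$, the Cauchy–Schwarz inequality and $\mathbb E\max_iY_i^4=O(n)$ bound the contribution to the mean squared error by $O(n^{-3/2})$. Jensen's inequality passes the bound from trees to the forest, which proves part 2.

Finally, (a) and Lemma 2(1) show that every leaf has volume at least $c\lambda_n$. All predictions are therefore bounded by a constant on $\mathcal E$. Dominated convergence gives $\mathbb E\{\hat\mu_n(\mathbf X)-\mu_*(\mathbf X)\}^2\to0$, and part 3 follows. $\square$

**Remark 1** (Balance and SID). Balance, which is assumed in [2], is here a consequence of Lemma 2. SID may fail. For $\mu=2+\cos3\pi(x_1+x_2)$, the box $[0,2/3]^2$ has positive variance and no gain. Nevertheless $R_{\mathrm M}=\{1,2\}$, and the forest is consistent. The choice $\lambda_n=\varepsilon_n\log n$, whenever it tends to zero, gives the rate stated in the abstract.

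### 2.3. Can Another Splitting Rule Do Better?

#### 2.3.1. One Extra Parameter Reaches All of $R$

**Theorem 2** (Completeness of zero criteria). *Assume (A1) and (A2). The set $R$ does not depend on $t$. There is a set $\mathcal T\subset(0,\infty)$, finite in every bounded interval, such that $R_{\mathrm Z}=R$ for all $t\notin\mathcal T$.*

**Proof.** Fix $U\subset\mathcal S$ and $j\in\mathcal S\setminus U$. For bounded functions $\alpha$ and $\beta$ with $\mathbb E\beta(X_j)=0$, define

$$\xi_{\alpha,\beta}(v)=\mathbb E\big[\alpha(\mathbf X_U)\beta(X_j)e^{-v\Lambda}\big].$$

This function is analytic on $(-\kappa,\infty)$. For $0\le u\le1$,

$$\mathbb E\big[\alpha(\mathbf X_U)\beta(X_j)u^Y\big]=\xi_{\alpha,\beta}(t(1-u)).$$

Hence $X_j$ is independent of $(Y,\mathbf X_U)$ if and only if every $\xi_{\alpha,\beta}$ vanishes identically. This condition does not involve $t$.

For each of the finitely many pairs $(U,j)$ for which independence fails, choose one nonzero function $\xi_{\alpha,\beta}$. Let $\mathcal T$ be the union of their sets of positive zeros. If $t\notin\mathcal T$, then

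$$\mathbb E\big[\alpha(\mathbf X_U)\beta(X_j)\mathbf 1\{Y=0\}\big]=\xi_{\alpha,\beta}(t)\ne0$$

for each such pair, so (3) fails for the zero criteria. The $T$-closed sets are then exactly the sets closed in law. $\square$

#### 2.3.2. A Lower Bound for All Greedy Rules

**Definition 2** (Greedy procedure). *To predict at $\mathbf x$, a greedy procedure with $M$ steps selects variables one at a time, with repetition allowed.*

- *At each step, it draws a fresh uniformly random candidate set of a prescribed size.*
- *It scores every candidate by the same measurable rule. The rule may use the candidate's training column, all responses, the columns already selected, the corresponding coordinates of $\mathbf x$, and auxiliary randomness.*
- *The highest score wins, with ties broken by independent random priorities.*

*The prediction lies in $[0,\max_iY_i]$ and may use all training data. The procedure reads $\mathbf x$ only through the selected coordinates. A greedy ensemble is an average of such procedures.*

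A tree is a greedy procedure with $M\le n$, whose steps are the cuts on the path to $\mathbf x$. This covers every impurity, every value of mtry, the bootstrap, a global dispersion estimated from the responses, and any stopping or pruning rule. It includes the forests of [2]. Forward selection and boosted trees with $M$ selections in total are also covered, once their predictions are truncated to the stated range.

**Lemma 5** (Cost of unused variables). *Let $\tilde\mu$ be an average of predictors $\tilde\mu_b$ with values in $[0,\max_iY_i]$. Let $\mathbf X'$ be the test point $\mathbf X$ with its coordinates in $\mathcal S\setminus U$ redrawn. If*

$$\mathbb E\big[\max_iY_i^2\,\mathbf 1\{\tilde\mu_b(\mathbf X)\ne\tilde\mu_b(\mathbf X')\}\big]\le\zeta\qquad\text{for all }b,$$

*then $\|\tilde\mu(\mathbf X)-\mu(\mathbf X)\|_2\ge\sqrt{V(U)}-\sqrt{\zeta/2}$.*

**Proof.** Put $e=\tilde\mu-\mu$. Given everything except the redrawn coordinates, $e(\mathbf X)$ and $e(\mathbf X')$ are independent and identically distributed. Thus $\|e(\mathbf X)-e(\mathbf X')\|_2\le\sqrt2\,\|e(\mathbf X)\|_2$. Also, $\|\mu(\mathbf X)-\mu(\mathbf X')\|_2=\sqrt{2V(U)}$ and $\|\tilde\mu(\mathbf X)-\tilde\mu(\mathbf X')\|_2\le\sqrt\zeta$. The triangle inequality completes the proof. $\square$

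**Theorem 3** (Lower bound). *Assume (A1), (A2) and $p\ge2s$. Every greedy ensemble $\tilde\mu$ with $M$ steps satisfies*

$$\|\tilde\mu(\mathbf X)-\mu(\mathbf X)\|_2\ge\sqrt{V(R)}-C\sqrt{M\log^2n/p}.$$

**Proof.** Fix $j\in\mathcal S\setminus R$. Rerun one member of the ensemble with the other variables of $\mathcal S\setminus R$ deleted from all candidate sets, and stop if a candidate set becomes empty.

The set $R$ is closed in law. Given the responses and the columns in $R$, column $j$ and the $p-s$ noise columns are therefore independent uniform vectors. The modified run treats these $p-s+1$ variables symmetrically and selects at most $M$ of them. Conditionally on the responses, it selects $j$ with probability at most $M/(p-s+1)$.

If $j$ is the first variable of $\mathcal S\setminus R$ selected by the original run, the two runs agree up to and including that step. The original run thus selects a variable of $\mathcal S\setminus R$ with conditional probability at most $sM/(p-s+1)$. If it selects none, it makes the same prediction at $\mathbf X$ and $\mathbf X'$. Since $\mathbb E\max_iY_i^2\le C\log^2n$, Lemma 5 with $U=R$ gives the result. $\square$

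Theorems 1–3 combine to give the main conclusion.

**Corollary 1** (Optimality of zero-inflated splitting). *Assume (A1)–(A4), $t\notin\mathcal T$ and $p/(n\log^2n)\to\infty$. Let $\hat\mu_n$ be the forest of Section 2.1.2 with a zero criterion. Every sequence $\tilde\mu_n$ of greedy ensembles with at most $n$ steps satisfies*

$$\lim_{n\to\infty}\mathbb E\{\hat\mu_n(\mathbf X)-\mu(\mathbf X)\}^2=V(R)\le\liminf_{n\to\infty}\mathbb E\{\tilde\mu_n(\mathbf X)-\mu(\mathbf X)\}^2.$$

*In particular, some greedy forest is consistent if and only if $\mu$ depends only on $\mathbf x_R$. In that case the zero-inflated forest is consistent, and its mean squared error is $O(\lambda_n^{2/(2+|R|)})$ at almost every point.*

**Remark 2** (A model that no greedy forest learns). For the Poisson model with $f=\cos2\pi(x_1+x_2)$, we have $R=\emptyset$. The oracle rate proposed in [2] therefore cannot hold for all Lipschitz $f$ when $p\gg n\log^2n$.

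### 2.4. Why Does Zero-Inflated Splitting Dominate Fixed-Dispersion Splitting?

#### 2.4.1. Main Effects Can Hide Any Interaction from the Mean

**Proposition 1.** *Assume (A1) and model (1), with constant $\pi$ and $\theta$. Let $f(\mathbf x_{\mathcal S})=h(\mathbf x_{\mathcal S})+\sum_{j\le s}u_j(x_j)$.*

1. *For every analytic $h$, there are analytic main effects $u_j$ such that $R_{\mathrm M}=\emptyset$. If $h$ is not additive, then $V(R_{\mathrm M})=\operatorname{Var}\mu(\mathbf X)>0$.*
2. *If $h$ is a polynomial, then $V(R_{\mathrm Z})=0$ for all analytic main effects and every exposure.*

**Proof.** For part 1, we use the solvability of the multi-marginal Schrödinger system [21]. For bounded $h$, there are bounded functions $u_j$ such that

$$e^{-u_j(x_j)}=\int\exp\Big\{h(\mathbf x_{\mathcal S})+\sum_{k\ne j}u_k(x_k)\Big\}\,d\mathbf x_{\mathcal S\setminus\{j\}},\qquad j\le s.$$

The right side is analytic in $x_j$, so $u_j$ can be taken analytic. Each $\mathbb E[Y\mid X_j]$ is then constant, which means that $R_{\mathrm M}=\emptyset$. If $\mu$ is constant, then $h$ is additive.

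For part 2, take $j\in\mathcal S\setminus R_{\mathrm Z}$ and fix $\mathbf x_{R_{\mathrm Z}}$. We show that $\mu$ does not depend on $z=x_j$. Let $\mathbf y$ collect the remaining active coordinates. If there are none, the claim is (3). Otherwise, up to a term that does not involve $\mathbf y$, the function $f$ equals

$$\phi_z(\mathbf y)=h_0(\mathbf y)+\sum_{k=1}^dz^kh_k(\mathbf y),$$

where either $d=0$ or $h_d$ is a nonconstant polynomial. The first component of (3) shows that $\mu$ equals

$$\mu_z(\mathbf y)=m\,e^{\phi_z(\mathbf y)}\Big/\int e^{\phi_z},$$

with $m$ independent of $z$.

In model (1), $q=\Psi(\mu)$ for a bounded, positive, analytic function $\Psi$ on $(0,\infty)$ with $\Psi(0+)=0$. By the second component of (3), $\int\Psi(\mu_z(\mathbf y))\,d\mathbf y$ is a positive constant for $z\in[0,1]$. This integral is analytic on $\mathbb R$, so it is constant there.

Suppose that $d\ge1$. Almost every $\mathbf y$ satisfies $h_d(\mathbf y)<\max h_d$, and at such points $\mu_z(\mathbf y)\to0$ as $z\to\infty$. The integral then tends to zero, a contradiction. Hence $d=0$, and $\mu_z$ does not depend on $z$. $\square$

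By Theorem 1, every nonadditive polynomial interaction therefore occurs in a model where the zero-inflated forest is consistent and the fixed-dispersion forest converges to a constant.

#### 2.4.2. Removing the Gain Threshold Does Not Close the Gap

The preceding comparison uses the same stopping rule for both forests. The next one treats balanced trees stopped by node size, as in the theory of [2].

**Theorem 4** (Separation without early stopping). *Fix $s\ge2$, $\gamma\in(0,1/2)$ and a mean criterion. For all sufficiently small $a>0$, the following holds under (A1) and*

$$Y\mid\mathbf X=\mathbf x\sim\operatorname{Poisson}\Big(1+a\prod_{j\le s}(2x_j-1)\Big).$$

*Let $\log p\ge\log^4n$. Grow each tree on the whole sample, with any mtry, by maximizing the gain over cuts that leave at least a fraction $\gamma$ of the observations on each side. Do not split nodes with fewer than $k_n=\log p\,\log^8n$ observations, and apply any further stopping or pruning. The resulting forest $\tilde\mu_n$ satisfies*

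$$\liminf_{n\to\infty}\mathbb E\{\tilde\mu_n(\mathbf X)-\mu(\mathbf X)\}^2\ge\operatorname{Var}\mu(\mathbf X).$$

*In contrast, $R_{\mathrm Z}=\mathcal S$, so the zero-inflated forest is consistent under (A4).*

**Proof.** For $j\le s$, the probability $\mathbb P(Y=0\mid X_j=x)$ equals $e^{-1}$ at $x=1/2$. By Jensen's inequality it is larger elsewhere. Hence $R_{\mathrm Z}=\mathcal S$.

By Lemma 5 with $U=\emptyset$ and the Cauchy–Schwarz inequality, it suffices to show that the path to $\mathbf X$ uses an active variable with probability $O(n^{-2})$. The depth is at most $d_n=O(\log n)$. If $\mathrm{mtry}\le\sqrt p$, the probability is at most $sd_n/\sqrt p$. Assume therefore that $\mathrm{mtry}>\sqrt p$, and put $\ell=\log p$.

Condition on $\mathbf X$, and on the candidate sets and tie-breaking priorities at each depth. Let $A_0\supset A_1\supset\cdots$ be the sets of observations along the path when the active variables are withheld, and let $N_k$ be their sizes. We show that a noise candidate beats every active variable at each $A_k$ with $N_k\ge k_n$. The conclusion of each step below holds with probability $1-O(n^{-2})$, with constants that do not depend on $a$.

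*Step 1: composition of the nodes.* We have $\max_iY_i\le\log n$. Each $A_k$ is determined by the noise columns and a list of at most $d_n$ triples (variable, side, size). There are at most $(2np+1)^{d_n}$ lists, and the set defined by a fixed list is independent of the responses.

Apply Hoeffding's inequality to all such sets of size $N\ge\gamma k_n$. In each, the frequency of every value $y\le\log n$ is within $C\sqrt{d_n\ell/N}=O(\log^{-7/2}n)$ of its probability. Consequently:

- the node mean is $\bar Y=1+o(1)$;
- at least a quarter of the responses are zero;
- the node average of $\varphi(Y)^2$ is at most $\|\varphi\|^2+o(1)$ whenever $|\varphi(y)|\le1+y$, where $\|\varphi\|^2=\mathbb E\varphi(Y)^2$.

For a balanced cut $x_j\le v$ of such a node, define $W=\sum_i(Y_i-\bar Y)\mathbf 1\{X_{ij}\le v\}$. By (2) and convexity, $n\hat G\ge c\min(W^2/N,N)$. If $W=o(N)$, then also $n\hat G\le CW^2/N$.

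*Step 2: some noise gain is large.* Fix a list and a noise candidate that is not in it. For $v=1/2$, the statistic $W$ is a sum of the terms $\pm(Y_i-\bar Y)/2$ with independent fair signs. For small $c$, the standard lower bound for binomial tails shows that the zero responses contribute at least $c\sqrt{N\ell}$ with probability at least $4p^{-1/4}$. Independently, the other terms have a nonnegative sum with probability at least $1/2$. The cut is unbalanced with probability at most $1/p$.

Each such candidate therefore offers a balanced cut with $n\hat G\ge c_0\ell$ with probability at least $p^{-1/4}$. The probability that all of them fail is at most $\exp(-p^{1/4}/2)$, which permits a union bound over the lists.

*Step 3: node averages move little.* Fix a noise variable $j$ and a *script*, which specifies the depths at which $j$ is cut and the side and size of the child taken. There are at most $(2n+1)^{d_n}\le p$ scripts. Follow the path with $j$ used as scripted and ignored at all other depths.

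Given the responses, the other columns and the earlier nodes, the order of the current node along column $j$ is uniformly random. Each scripted child is thus a simple random sample from its parent, and Bernstein's inequality applies to it [22, Theorem 4]. For every $j$, the path $(A_k)$ coincides with one of these scripted paths.

Take any fixed family of $O(n)$ functions with $\mathbb E\varphi(Y)=0$ and $|\varphi(y)|\le1+y$. A union bound over variables, scripts and depths shows that the cut of $A_k$ changes the node average of $\varphi(Y)$ by at most $C(\|\varphi\|+o(1))\sqrt{\ell/N_k}$. The root average is $O(\sqrt{\log n/n})$, and the sizes $N_k$ decrease geometrically. Summing gives

$$\Big|\frac1{N_k}\sum_{i\in A_k}\varphi(Y_i)\Big|\le C(\|\varphi\|+o(1))\sqrt{\ell/N_k}.\tag{7}$$

*Step 4: active gains are small.* For $j\le s$, put

$$\psi_v(y)=\mathbb P(X_j\le v\mid Y=y)-v,\qquad\varphi_v(y)=(y-1)\psi_v(y).$$

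Both functions have mean zero, the second because $\mathbb E[Y\mid X_j]=1$. By dominated convergence, $\alpha_a=\sup_v\|\varphi_v\|$ tends to zero as $a\to0$.

Given the responses and the noise columns, the set $A_k$ is fixed and the entries $X_{ij}$ are independent. The conditional mean of $W$ is

$$\sum_{i\in A_k}\varphi_v(Y_i)-(\bar Y-1)\sum_{i\in A_k}\psi_v(Y_i).$$

For $v\in n^{-1}\mathbb Z\cap[0,1]$, apply (7) to $\varphi_v$, $\psi_v$ and $y-1$. The conditional mean is at most $C(\alpha_a+o(1))\sqrt{N_k\ell}$ in absolute value. By Hoeffding's inequality, $W$ deviates from it by $O(\sqrt{N_k\log^3n})=o(\sqrt{N_k\ell})$. Each grid interval contains $O(\log n)$ observations, so moving $v$ off the grid changes $W$ by only $O(\log^2n)$.

Every balanced cut on an active variable therefore has $n\hat G\le C(\alpha_a^2+o(1))\ell$. For small $a$, this is less than the gain $c_0\ell$ found in Step 2. $\square$

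## 3. Discussion of Results

The share of zeros in a node is useful for a reason unrelated to structural zeros. It estimates a Laplace transform of the intensities in the node, so it responds to variation that the mean averages away. A nonzero analytic function has only isolated zeros, and so one value of this transform is generically as informative for Definition 1 as the whole law. In the setting of Corollary 1, adding further parameters or moving to a nonparametric criterion cannot lower the limiting risk.

The second ingredient is Lemma 3: along almost every path, a variable that is cut once is cut infinitely often. This replaces a condition on every box, such as SID, with a condition on finitely many subsets of variables. Applied to squared error, it gives a counterpart for continuous predictors of the staircase dichotomy in [8], with no genericity assumption.

The extra parameter can have a cost. A variable that affects only the zero-inflation probability or the dispersion, and leaves the mean unchanged, may belong to $R_{\mathrm Z}$. It then increases $r$ and weakens the rate in Theorem 1. When a mean criterion is already consistent, it may be the better choice.

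## 4. Conclusions

For sparse analytic mixed Poisson models with independent uniform predictors, we have identified the limit of deviance forests that examine all predictors and stop at a gain threshold. When $p\gg n\log^2n$ and the exposure is not exceptional, the zero-inflated forest has the smallest limiting risk of any greedy forest.

Several limitations remain. Optimality concerns the limiting risk and not the rate. The oracle rate is pointwise, its constants depend on the model and the point, and no rate is proved for the integrated risk. The upper bounds use $\mathrm{mtry}=p$, although the lower bounds allow every mtry. Dependent predictors, nonanalytic means and a growing active set are not covered. Nor is the NB likelihood with $\theta$ refitted in every node, which is not an exponential family.

## References

1. Breiman, L. Random forests. *Mach. Learn.* **2001**, *45*, 5–32.
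2. Olaniran, O.R.; Olaniran, S.F.; Alzahrani, A.R.R.; Alharbi, N.M.; Alzahrani, A.A. Random Forest adaptation for high-dimensional count regression. *Mathematics* **2025**, *13*, 3041.
3. Scornet, E.; Biau, G.; Vert, J.-P. Consistency of random forests. *Ann. Stat.* **2015**, *43*, 1716–1741.
4. Klusowski, J.M.; Tian, P.M. Large scale prediction with decision trees. *J. Am. Stat. Assoc.* **2024**, *119*, 525–537.
5. Chi, C.-M.; Vossler, P.; Fan, Y.; Lv, J. Asymptotic properties of high-dimensional random forests. *Ann. Stat.* **2022**, *50*, 3415–3438.
6. Mazumder, R.; Wang, H. On the convergence of CART under sufficient impurity decrease condition. *arXiv* **2023**, arXiv:2310.17114.
7. Xu, Z.; Cai, Y.; Tan, Y.S. On stopping rules and spatial adaptation for CART. *arXiv* **2026**, arXiv:2608.15649.
8. Tan, Y.S.; Klusowski, J.M.; Balasubramanian, K. Statistical-computational trade-offs for recursive adaptive partitioning estimators. *arXiv* **2024**, arXiv:2411.04394.
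9. Abbe, E.; Boix-Adserà, E.; Misiakiewicz, T. The merged-staircase property: A necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In Proceedings of the Conference on Learning Theory, 2022.
10. Paré, G.; Cook, N.R.; Ridker, P.M.; Chasman, D.I. On the use of variance per genotype as a tool to identify quantitative trait interaction effects. *PLoS Genet.* **2010**, *6*, e1000981.
11. Andoni, A.; Panigrahy, R.; Valiant, G.; Zhang, L. Learning sparse polynomial functions. In Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2014.
12. Azadkia, M.; Chatterjee, S. A simple measure of conditional dependence. *Ann. Stat.* **2021**, *49*, 3070–3102.
13. Ćevid, D.; Michel, L.; Näf, J.; Bühlmann, P.; Meinshausen, N. Distributional random forests: Heterogeneity adjustment and multivariate distributional regression. *J. Mach. Learn. Res.* **2022**, *23*, 1–79.
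14. Joshi, N.; Misiakiewicz, T.; Srebro, N. On the complexity of learning sparse functions with statistical and gradient queries. In Advances in Neural Information Processing Systems, 2024.
15. Lambert, D. Zero-inflated Poisson regression, with an application to defects in manufacturing. *Technometrics* **1992**, *34*, 1–14.
16. Lee, S.-K.; Jin, S. Decision tree approaches for zero-inflated count data. *J. Appl. Stat.* **2006**, *33*, 853–865.
17. Mathlouthi, W.; Larocque, D.; Fredette, M. Random forests for homogeneous and non-homogeneous Poisson processes with excess zeros. *Stat. Methods Med. Res.* **2020**, *29*, 2217–2237.
18. Roytwarf, N.; Yomdin, Y. Bernstein classes. *Ann. Inst. Fourier* **1997**, *47*, 825–858.
19. Hironaka, H. Subanalytic sets. In *Number Theory, Algebraic Geometry and Commutative Algebra*; Kinokuniya: Tokyo, Japan, 1973; pp. 453–493.
20. Bierstone, E.; Milman, P.D. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **1988**, *67*, 5–42.
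21. Carlier, G.; Laborde, M. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* **2020**, *52*, 709–717.
22. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
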